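# The exact order of the weighted $L_1$ risk of kernel density estimators for linear processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the kernel estimator of the stationary density of a linear process with infinitely many non-zero coefficients, in the $L_1$-norm with weight $(1+|x|)^\gamma$. The centered innovations range over a class with a bounded moment of order $\beta>2\gamma+1$ and a power decay of the characteristic function. For every coefficient sequence in $\ell_{\min(\beta,2)}$ and suitable kernels of exact order $r$, the maximal risk has exact order $(nb)^{-1/2}+b^r+\rho_n$, where $b$ is the bandwidth and $\rho_n$ is an explicit function of $\beta$ and the coefficients. This gives necessary and sufficient conditions for the risk to have the rate known from independent observations. When $\rho_n$ is negligible and the bias does not dominate, we also find the asymptotic constant.

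## 1. Introduction

Let $X_1,\dots,X_n$ be observations of a linear process $X_t=\sum_{s\ge0}a_s\varepsilon_{t-s}$. Here $a_0=1$, infinitely many $a_s$ are non-zero, and the innovations are i.i.d. with mean zero and density $f$. The kernel estimator of the density $g$ of $X_t$ is
$$\hat g(x)=\frac1n\sum_{t=1}^nk_b(x-X_t),\qquad k_b(x)=k(x/b)/b .$$
A *bandwidth sequence* is one with $b\to0$ and $nb\to\infty$. Errors are measured by $\|h\|_V=\int V|h|$, where $V=v^\gamma$, $v(x)=1+|x|$ and $\gamma\ge0$.

For kernels of order $r$, Schick and Wefelmeyer (2008, Theorem 2.3) proved
$$\|\hat g-g\|_V=O_P((nb)^{-1/2})+O(b^r).\tag{1.1}$$
They require $\sum s|a_s|<\infty$, a moment of order $\beta>2\gamma+1$, and weighted smoothness conditions which include bounded variation of $f$.

Slower decay of the coefficients has been treated for other criteria. Hall and Hart (1990), Mielniczuk (1997) and Ould Haye and Philippe (2010) expand the mean integrated squared error under long memory and finite variance. Pointwise limit laws are given by Wu and Mielniczuk (2002) and, for infinite variance, by Honda (2009). For scalar functionals and $\beta$-stable innovations, Hsing (1999) proves a central limit theorem under $\sum|a_s|^{\beta/2}<\infty$. Stable limits for regularly varying coefficients are obtained by Koul and Surgailis (2001), Surgailis (2002), and Liu, Xiong and Xu (2023). Dedecker and Merlevède (2017) bound $L_p$ risks from above in terms of dependence coefficients.

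We assume only $\sum|a_s|^{\min(\beta,2)}<\infty$, with no condition on the signs, ordering or regularity of the coefficients. Bounded variation is relaxed to an arbitrarily slow power decay of the characteristic function, a condition used by Giraitis, Koul and Surgailis (1996). Over the resulting class $\mathcal F$ of innovation densities we show, for kernels of exact order $r$, that
$$\sup_{f\in\mathcal F}E\|\hat g-g\|_V\asymp(nb)^{-1/2}+b^r+\rho_n ,$$
with $\rho_n$ as in Definition 2.1. We know of no earlier two-sided bound for this risk with arbitrary coefficients. The lower bounds concern the expected error of the kernel estimator, not other estimators.

In particular, we can decide when $E\|\hat g-E\hat g\|_V=O((nb)^{-1/2})$ for all $f\in\mathcal F$ and all bandwidth sequences. Put $a_s=0$ for $s<0$, and
$$N(u)=\#\{s:|a_s|>1/u\},\qquad c_j=\sum_sa_sa_{s+j}.$$

(i) For $\beta<2$ this holds if and only if $N(u)=O(u^{\beta/2})$ as $u\to\infty$.

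(ii) For $\beta>2$ it holds if and only if $N(u)=O(u^{\beta/2})$, $\sum_jc_j^2<\infty$ and $\sum_{s,t=1}^nc_{s-t}=O(n)$.

(iii) For $\beta=2$ it holds if $\sum|a_s|<\infty$. For non-negative coefficients this condition is also necessary.

As in Wu and Mielniczuk (2002) and Schick and Wefelmeyer (2008), let $f_m$ be the density of $\sum_{s<m}a_s\varepsilon_{t-s}$, put $Z_t=\sum_{s\ge m}a_s\varepsilon_{t-s}$, and write $\hat g-g=S+T+B$ with
$$\begin{aligned}
S(x)&=\frac1n\sum_{t=1}^n\big(k_b(x-X_t)-k_b*f_m(x-Z_t)\big),\\
T(x)&=\frac1n\sum_{t=1}^nk_b*f_m(x-Z_t)-k_b*g(x),\\
B(x)&=k_b*g(x)-g(x).
\end{aligned}$$

Section 2 contains the theorems. The terms $S$, $B$ and $T$ are handled in Sections 3 to 5, using a smoothness lemma from Section 6. The main work is in Section 7, which proves a first moment inequality in Hilbert space, and Section 8, which proves the matching lower bound. Section 9 evaluates $\rho_n$.

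## 2. Results

Fix $\gamma\ge0$ and $\beta>2\gamma+1$, and put $\alpha=\min(\beta,2)$. The following assumptions are in force throughout.

**(A)** We have $a_0=1$, infinitely many $a_s$ are non-zero, and $\sum|a_s|^\alpha<\infty$.

**(K)** The kernel $k$ is bounded and $\int k=1$. For some integer $r\ge2$ and some $\kappa>2\gamma+1$, we have $\int(v^{r+\gamma}+v^\kappa)|k|<\infty$ and $\int x^jk(x)\,dx=0$ for $1\le j<r$.

We may and do take $\kappa<\beta$. Put $\mu=\int(-x)^rk(x)\,dx/r!$. The kernel has *exact order* $r$ if $\mu\ne0$.

Let $\zeta$ be standard normal and $\iota=\sqrt{-1}$. Fix $0<\nu\le1$ and $M\ge1+(E|\zeta|^\beta)^{1/\beta}$. The class $\mathcal F$ consists of the innovation densities with
$$E\varepsilon_0=0,\qquad E|\varepsilon_0|^\beta\le M^\beta,\qquad|Ee^{\iota y\varepsilon_0}|\le M|y|^{-\nu},\quad y\ne0 .$$
Positive constants $c$ and $C$ may depend on the coefficients, the kernel and the fixed parameters, but not on $n$, $b$, $f$ or the variable $u$ below. Sums over $t$ run from $1$ to $n$, and sums over $i$ run over $\mathbb Z$. The Frobenius norm of a matrix is $\|\cdot\|_{\rm F}$.

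Let $\chi(x)=\max(-1,\min(1,x))$ and $\Lambda(x)=x^2/(1+x)$. The function $\Lambda$ is convex on $[0,\infty)$, and
$$\tfrac12\min(x,x^2)\le\Lambda(x)\le\min(x,x^2).\tag{2.1}$$
For $u>0$ define an Orlicz norm on sequences by
$$[x]_u=\inf\Big\{d>0:\sum_i\Lambda(|x_i|/d)\le v^\beta(u)\Big\}.$$
It is non-increasing in $u$, and (2.1) gives
$$[x]_u\le v^{-\beta/p}(u)\|x\|_p,\qquad1\le p\le2 .\tag{2.2}$$

**Definition 2.1.** Let $A_n(u)$ be the sequence with terms
$$A_{n,i}(u)=\Big|\sum_t\chi(ua_{t-i})\Big|+\sum_t\chi^2(ua_{t-i}).$$
Let $\Gamma_j(u)=\sum_s\chi(ua_s)\chi(ua_{s+j})$ and $\mathbf\Gamma_n(u)=(\Gamma_{s-t}(u))_{s,t=1}^n$. Set
$$D_n=\sup_{u>0}\,[A_n(u)]_u,\qquad D_n'=\sup_{u>0}\frac{\|\mathbf\Gamma_n(u)\|_{\rm F}}{v^\beta(u)},\qquad\rho_n=\frac{D_n+D_n'}n .$$

The moment condition permits innovations of size $u$ with frequency about $v^{-\beta}(u)$. The quantity $D_n$ measures the effect of single such innovations, and $D_n'$ that of pairs. Lemma 9.1 shows that $\rho_n\ge cn^{-1/2}$ and $\rho_n\to0$.

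**Theorem 2.1.** *Assume* (A) *and* (K).

(a) *For all $n$, $0<b\le1$ and $f\in\mathcal F$,*
$$E\|\hat g-g\|_V\le C\big((nb)^{-1/2}+b^r+\rho_n\big).$$

(b) *For every bandwidth sequence, as $n\to\infty$,*
$$\sup_{f\in\mathcal F}E\|\hat g-E\hat g\|_V\asymp(nb)^{-1/2}+\rho_n,$$
*and, if $\mu\ne0$,*
$$\sup_{f\in\mathcal F}E\|\hat g-g\|_V\asymp(nb)^{-1/2}+b^r+\rho_n .$$

(c) *If $\tau_n>0$ and $\rho_n/\tau_n$ is unbounded, there is a single $f\in\mathcal F$ for which $E\|\hat g-E\hat g\|_1/\tau_n$ is unbounded for every bandwidth sequence.*

*Proof.* Propositions 3.1, 4.1 and 5.1 give all upper bounds. Proposition 8.1 gives (c) and shows that the first supremum in (b) is at least $c\rho_n$. For fixed $f$ we also have $E\|S+T\|_V\ge c(nb)^{-1/2}-C\rho_n$, by Propositions 3.2 and 5.1. These two lower bounds together give the first relation in (b). The second follows from Proposition 4.1 and
$$\|B\|_V\le E\|\hat g-g\|_V,\qquad E\|\hat g-E\hat g\|_V\le2E\|\hat g-g\|_V .\tag{2.3}$$
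∎

**Corollary 2.1.** *The bound $E\|\hat g-g\|_V=O((nb)^{-1/2}+b^r)$ holds for every $f\in\mathcal F$ and every bandwidth sequence if and only if $\rho_n=O(n^{-r/(2r+1)})$.*

*Proof.* Sufficiency follows from (a), since $(nb)^{-1/2}+b^r\ge n^{-r/(2r+1)}$. For necessity use (c) and (2.3) with $b=n^{-1/(2r+1)}$. ∎

**Theorem 2.2.** *Assume* (A) *and* (K). *The bound $E\|\hat g-E\hat g\|_V=O((nb)^{-1/2})$ holds for every $f\in\mathcal F$ and every bandwidth sequence if and only if $\rho_n=O(n^{-1/2})$. Moreover, statements* (i)–(iii) *of the Introduction are true.*

*Proof.* Sufficiency follows from Theorem 2.1(b). If $n^{1/2}\rho_n$ is unbounded, then $b=1/\max_{j\le n}j^{1/2}\rho_j$ is a bandwidth sequence with $(nb)^{1/2}\rho_n$ unbounded, and Theorem 2.1(c) applies. Statements (i)–(iii) are verified in Section 9. ∎

Criterion (i) admits $a_s=(1+s)^{-2/\beta}$, for which $\sum|a_s|^{\beta/2}$ diverges. Criterion (ii) admits non-summable sequences, for instance $a_s=(-1)^s(1+s)^{-\theta}$ with $3/4<\theta<1$ and $\beta\theta\ge2$.

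**Remark 2.1.** The theorem of Schick and Wefelmeyer is a special case. Their condition on the coefficients gives
$$\sum_s|\chi(ua_s)|\le1+u^{1/2}+u^{1/2}\sum_s s|a_s|,$$
so $\rho_n=O(n^{-1/2})$ by Lemma 9.1(b). Their innovation density, once centered, lies in $\mathcal F$ for $\nu=1$ and $M$ large. For summable coefficients, centering translates the observations and changes $V$-norms by a bounded factor.

The next result is also proved in Section 9. For $\beta<2$ and $\theta\ne1$, its exponents agree with the normalizations in the scalar limit theorems cited above.

**Corollary 2.2.** *Suppose $cs^{-\theta}\le a_s\le Cs^{-\theta}$ for $s\ge1$, with $\theta>1/\alpha$. Then in Theorem 2.1*
$$\rho_n\asymp\begin{cases}n^{-1/2}+n^{1/(\beta\theta)-1},&\theta>1,\\ n^{1/\alpha-1}\log n,&\theta=1,\\ n^{1/\alpha-\theta},&\theta<1.\end{cases}$$

For such coefficients and $\beta\ge2$, the bound of Corollary 2.1 thus holds exactly when $\theta\ge\frac12+\frac r{2r+1}$. The condition $\sum s|a_s|<\infty$ requires $\theta>2$.

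The last theorem extends the i.i.d. formula of Devroye and Györfi (1985) and Hall and Wand (1988).

**Theorem 2.3.** *Assume* (A) *and* (K), *and fix $f\in\mathcal F$. Let the bandwidth sequence satisfy $nb\rho_n^2\to0$ and $(nb)^{1/2}b^r\to\ell\in[0,\infty)$. Then, in mean,*
$$(nb)^{1/2}\|\hat g-g\|_V\to\int V(x)\,E\big|\,\|k\|_2\,g^{1/2}(x)\zeta+\ell\mu g^{(r)}(x)\big|\,dx .$$

*Proof.* Proposition 5.1 makes $T$ negligible. Proposition 4.1 gives $(nb)^{1/2}B\to\ell\mu g^{(r)}$ in the $V$-norm. Now apply Proposition 3.2. ∎

We collect some tools. Let $\mathbb H=L_2(v^\kappa(x)\,dx)$ and $w=v^{\kappa/2}$. From $v(x+y)\le v(x)v(y)$ and the Cauchy–Schwarz inequality,
$$\|h(\cdot-y)\|_{\mathbb H}\le w(y)\|h\|_{\mathbb H},\qquad\int_{|x|\ge L}V|h|\le\|h\|_{\mathbb H}\Big(\int_{|x|\ge L}v^{2\gamma-\kappa}\Big)^{1/2}.\tag{2.4}$$
In particular $\|h\|_V\le C\|h\|_{\mathbb H}$.

The Marcinkiewicz–Zygmund inequality states that, for independent centered $\xi_i$ and $p\ge1$, the moments $E|\sum\xi_i|^p$ and $E(\sum\xi_i^2)^{p/2}$ agree up to factors depending only on $p$. It yields
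$$Ev^\beta\Big(\sum_{s\in J}a_s\varepsilon_{t-s}\Big)\le C\qquad\text{for every index set }J.\tag{2.5}$$
Since $\chi^2(x)\le|x|^\alpha$, we also have
$$\Gamma_0(u)\le Cu^\alpha\le Cv^\beta(u).\tag{2.6}$$
We write $E_i$ for conditional expectation given $\varepsilon_j$, $j\le i$. The integer $m$ is the one supplied by Lemma 6.1 for $L=\max(3,r)$.

## 3. Behavior of $S$

The first bound is due to Schick and Wefelmeyer (2008, Section 3).

**Proposition 3.1.** *For $b\le1$ and $f\in\mathcal F$ we have $E\|S\|_{\mathbb H}^2\le C/(nb)$.*

*Proof.* The summands of $S(x)$ are $k_b(x-X_t)-E_{t-m}k_b(x-X_t)$. They are orthogonal at lags $m$ or more, so
$$nES^2(x)\le2mEk_b^2(x-X_1).\tag{3.1}$$
Integrating against $v^\kappa$ gives at most $2mb^{-1}Ev^\kappa(X_1)\int v^\kappa k^2$. ∎

**Proposition 3.2.** *Fix $f\in\mathcal F$, a bandwidth sequence, and $h$ with $\|h\|_V<\infty$. Then, in mean,*
$$\|(nb)^{1/2}S+h\|_V\to\int V(x)E\big|\,\|k\|_2\,g^{1/2}(x)\zeta+h(x)\big|\,dx .$$

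*Proof.* Put $S^*=(nb)^{1/2}S$. We first show that, for $x\ne y$, the variables $S^*(x)$ and $S^*(y)$ converge jointly to independent centered normal variables with variances $\|k\|_2^2g(x)$ and $\|k\|_2^2g(y)$. For real $p,q$ set
$$\xi_t=b^{1/2}\big(pk_b(x-X_t)+qk_b(y-X_t)\big).$$
The variable $\tilde X_t=X_t-\varepsilon_t$ has an integrable characteristic function, hence a bounded continuous density $\tilde g$, and $g=f*\tilde g$. By Plancherel's identity and dominated convergence,
$$E(E_{t-1}\xi_t)^2=O(b\|k_b*f\|_2^2)\to0 .$$
Orthogonality at lags $m$ or more now gives
$$pS^*(x)+qS^*(y)=n^{-1/2}\sum_t(\xi_t-E_{t-1}\xi_t)+o_P(1).$$

These martingale differences, including the factor $n^{-1/2}$, are uniformly $O((nb)^{-1/2})$. By the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), their sum is asymptotically $N(0,\sigma^2)$ if the sum of their conditional variances tends in probability to a constant $\sigma^2$. That sum is $n^{-1}\sum_tE_{t-1}\xi_t^2+o_P(1)$.

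The mixed term in $\xi_t^2$ has absolute mean $O(\int|k(z)k(z+(y-x)/b)|\,dz)$, which tends to zero. Next, $bk_b^2*f\to\|k\|_2^2f$ in $L_1$ and $\tilde g$ is bounded. Hence $E_{t-1}[bk_b^2(x-X_t)]$ converges in mean to $\|k\|_2^2f(x-\tilde X_t)$. The ergodic theorem gives $\sigma^2=\|k\|_2^2(p^2g(x)+q^2g(y))$, as required.

Let $H_n(x)=|S^*(x)+h(x)|-|h(x)|$, so that $|H_n|\le|S^*|$. For fixed $K$ and $L$, consider $\int_{-L}^LVK\chi(H_n/K)$. By the joint convergence and bounded convergence, its mean tends to the corresponding Gaussian expression and its variance tends to zero.

By (3.1), $ES^*(x)^2$ is bounded in $n$ and $x$. So truncation at height $K$ costs $O(1/K)$ in mean for fixed $L$. By (2.4) and Proposition 3.1, the mean contribution of $|x|>L$ tends to zero as $L\to\infty$, uniformly for large $n$. The same is true of the Gaussian expression, because $g^{1/2}\in\mathbb H$. Let $K\to\infty$ and then $L\to\infty$. ∎

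## 4. Behavior of the bias

**Proposition 4.1.** *For $b\le1$ and $f\in\mathcal F$ we have $\|B\|_V\le Cb^r$. For fixed $f$, $\|b^{-r}B-\mu g^{(r)}\|_V\to0$ as $b\to0$, and $\|g^{(r)}\|_V>0$.*

*Proof.* Lemma 6.1 and (2.4) give $\|g^{(r)}\|_V\le C$. The norm is positive since a density is not a polynomial. By Taylor's formula,
$$b^{-r}B(x)=\int\!\!\int_0^1\frac{(-y)^r(1-z)^{r-1}}{(r-1)!}\,g^{(r)}(x-bzy)\,dz\,k(y)\,dy .$$
The bound follows from $\|g^{(r)}(\cdot-bzy)\|_V\le V(y)\|g^{(r)}\|_V$. The limit follows from continuity of translations in the $V$-norm and dominated convergence. ∎

## 5. Behavior of $T$

**Proposition 5.1.** *For $b\le1$ and $f\in\mathcal F$ we have $E\|T\|_V\le C\rho_n$.*

*Proof.* Let $h=k_b*f_m$. Lemma 6.1, (2.4) and Minkowski's inequality give
$$\|h^{(l)}\|_{\mathbb H}\le\|f_m^{(l)}\|_{\mathbb H}\int w|k|\le C,\qquad l\le3 .$$
Translations are continuous in $\mathbb H$. Hence $F(y)=h(\cdot-y)$ is three times continuously differentiable as a map into $\mathbb H$, with $\|F^{(l)}(y)\|_{\mathbb H}\le Cw(y)$.

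Since $nT=\sum_t(F(Z_t)-EF(Z_t))$, we apply Lemma 7.2 to the coefficients $a_s\mathbf 1[s\ge m]$. Deleting the first $m$ coefficients increases $A_{n,i}(u)$ by at most $\sum_t\mathbf 1[0\le t-i<m]$, a sequence with $\ell_2$-norm at most $mn^{1/2}$. By Young's inequality, it changes $(\Gamma_j(u))_j$ by at most $2m\Gamma_0^{1/2}(u)$ in $\ell_2$-norm. So $D_n+D_n'$ increases by at most $Cn^{1/2}$, by (2.2) and (2.6). Therefore $E\|T\|_{\mathbb H}\le C(n^{-1/2}+\rho_n)\le C\rho_n$. ∎

## 6. Smoothness in weighted norms

Weighted smoothness need not be assumed. It follows from the moment condition and the decay of the characteristic function.

**Lemma 6.1.** *For every positive integer $L$ there are $m$ and $C$ such that, for all $f\in\mathcal F$, the densities $h=f_m$ and $h=g$ have $L$ bounded continuous derivatives, and $\int v^\beta(h^{(l)})^2\le C$ for $0\le l\le L$.*

*Proof.* Choose $m$ so that at least $(2L+3)/\nu$ of $a_0,\dots,a_{m-1}$ are non-zero. The Fourier transform of $h$ is then bounded by $Cv^{-2L-3}$. So $h$ has $2L+1$ continuous derivatives, all bounded by $C$.

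Put $Q(x)=\int_x^{x+1}h$ and let $0<z\le1$. The Taylor polynomial of degree $2L$ of $y\mapsto h(x+zy)$ has $L_1[0,1]$-norm at most $Q(x)/z+Cz^{2L+1}$. All norms on polynomials of this degree are equivalent. Hence
$$z^l|h^{(l)}(x)|\le C\big(Q(x)/z+z^{2L+1}\big).$$
Take $z=Q(x)^{1/(2L+2)}$, or let $z\to0$ if $Q(x)=0$. This gives $h^{(l)}(x)^2\le CQ(x)$ for $l\le L$. Finally, $\int v^\beta Q\le2^\beta\int v^\beta h\le C$ by (2.5). ∎

## 7. An upper bound

The first lemma controls products of a linear and a quadratic term. It is needed for both the upper and the lower bound.

**Lemma 7.1.** *Let $0\le y_t\le x_t\le1$, $t=1,\dots,n$, be measurable functions on a measure space. Put $X=\sum_tx_t^2$ and $Y=\sum_ty_t^2$. Suppose that, for some $d>0$ and all $t$,*
$$\int\Lambda(X/d)\le p,\qquad\int\Lambda(Y/d)\le q,\qquad\int y_t^2\le q .$$
*Then the matrix $(\int x_sy_t^2)_{s,t}$ has Frobenius norm at most $4d(pq)^{1/2}$.*

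*Proof.* Split the integrals at $Y=d$. By the Cauchy–Schwarz inequality and (2.1),
$$\sum_{s,t}\Big(\int_{Y\le d}x_sy_t^2\Big)^2\le q\int_{Y\le d}XY\le q\int X\min(X,d)\le2d^2pq .$$
The rank one matrix $(x_sy_t^2)$ has norm at most $(XY)^{1/2}$. So the other part has norm at most $(\int_{X>d}X\int_{Y>d}Y)^{1/2}\le2d(pq)^{1/2}$. ∎

In the next lemma the coefficients need only satisfy $\sum|a_s|^\alpha<\infty$. The innovations need only be i.i.d. and centered with $E|\varepsilon_0|^\beta\le M^\beta$. The proof uses martingale projections, as in Ho and Hsing (1996), and a resampling formula for covariances of the kind used by Chatterjee (2008).

**Lemma 7.2.** *Let $F$ be a three times continuously differentiable map from $\mathbb R$ into a separable real Hilbert space, with $\|F^{(l)}(y)\|\le w(y)$ for $0\le l\le3$. Then*
$$E\Big\|\sum_t\big(F(X_t)-EF(X_t)\big)\Big\|\le Cd,\qquad d=n^{1/2}+D_n+D_n',$$
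*where $C$ does not depend on $F$.*

*Proof.* **Step 1: Taylor bounds.** Put $x_{t,i}=a_{t-i}\varepsilon_i$, $\pi_j=|a_j|^\alpha$, $\omega_1=|\chi|w$ and $\omega_2=\chi^2w$. Treating $|x|\le1$ and $|x|>1$ separately, we get
$$\|G(y+x)-G(y)\|\le2w(y)\omega_1(x),\qquad G=F,F',F'',\tag{7.1}$$
$$\|G(y+x)-G(y)-\chi(x)G'(y)\|\le3w(y)\omega_2(x),\qquad G=F,F'.\tag{7.2}$$
We have $\omega_2(x)\le\omega_1^2(x)\le C(|x|^\alpha+|x|^\beta)$ and $|\chi(x)-x|\le|x|^\alpha$. Hence
$$|E\chi(x_{t,i})|+E\omega_2(x_{t,i})+E\omega_1^2(x_{t,i})\le C\pi_{t-i}.\tag{7.3}$$

**Step 2: dyadic layers.** Let $\psi_0=|\chi|$ and $\psi_l(x)=\mathbf 1[|x|>2^l]$ for $l\ge1$. These functions decrease in $l$, and
$$\omega_1\le C\sum_{l\ge0}2^{l\kappa/2}\psi_l,\qquad\omega_2\le C\sum_{l\ge0}2^{l\kappa/2}\psi_l^2 .\tag{7.4}$$
With $H_{i,l}=\sum_t\psi_l^2(x_{t,i})$ we claim
$$\sum_iE\psi_l^2(x_{t,i})\le C2^{-l\beta},\qquad\sum_iE\Lambda(H_{i,l}/d)\le C2^{-l\beta}.\tag{7.5}$$
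The first bound follows from (7.3) for $l=0$ and from Markov's inequality for $l\ge1$.

For the second, note that $H_{i,l}\le A_{n,i}(2^{-l}|\varepsilon_i|)$ and that $\sum_i\Lambda(A_{n,i}(u)/d)\le v^\beta(u)$ for every $u$. As the innovations are identically distributed, this settles $l=0$. For $l\ge1$, the variable $H_{i,l}$ vanishes unless $2^{-l}|\varepsilon_i|\max_s|a_s|>1$. On that event $v^\beta(2^{-l}\varepsilon_i)\le C2^{-l\beta}|\varepsilon_i|^\beta$, which proves (7.5).

Next consider the $n\times n$ matrices
$$R^{l,l'}_{st}=\sum_iE[\psi_l(x_{s,i})\psi_{l'}^2(x_{t,i})].$$
For $l\le l'$, apply Lemma 7.1 on the product of counting measure and the probability space. It gives $\|R^{l,l'}\|_{\rm F}\le Cd\,2^{-(l+l')\beta/2}$. For $l>l'$ the same bound holds, because $\psi_l$ is an indicator and so $R^{l,l'}_{st}\le R^{l',l}_{ts}$. Define
$$R_{st}=\sum_i\Big(E[\omega_1(x_{s,i})\omega_2(x_{t,i})]+\pi_{s-i}^{1/2}\pi_{t-i}\Big).$$
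Use (7.4) and $\kappa<\beta$ for the first part. By Young's inequality, the second part has norm at most $n^{1/2}\|\pi\|_1^{3/2}$. Thus
$$\|R\|_{\rm F}\le Cd .\tag{7.6}$$

**Step 3: covariances.** Put $G=F'$, $\bar G=G-EG(X_0)$, and
$$K_{st}=E\langle\bar G(X_s),\bar G(X_t)\rangle,\qquad\bar\Gamma_{st}=\sum_iE[\chi(x_{s,i})\chi(x_{t,i})].$$
Since $\chi$ is odd, $\bar\Gamma=E\mathbf\Gamma_n(|\varepsilon_0|)$, and therefore $\|\bar\Gamma\|_{\rm F}\le Cd$. We show that
$$|K_{st}|\le C\big(|\bar\Gamma_{st}|+R_{st}+R_{ts}\big).\tag{7.7}$$

Fix $s$, $t$ and a finite index set $J$. Write $x_i=x_{s,i}$ and $y_i=x_{t,i}$, and let $(y_i')$ be a copy of $(y_i)$ independent of the innovations. Let $U=\sum_{i\in J}x_i$. Let $U'$ be the sum over $J$ of terms that equal $y_i$ with probability $\tau$ and $y_i'$ otherwise, chosen independently. Denote by $U_i$ and $U_i'$ these sums without the $i$-th term.

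The function $e(\tau)=E\langle G(U),G(U')\rangle$ is a polynomial, and
$$e'(\tau)=\sum_{i\in J}E\langle G(U_i+x_i),\,G(U_i'+y_i)-G(U_i'+y_i')\rangle .$$
Subtracting $G(U_i)$ in the first argument does not change the expectation. With $\Delta(y,x)=G(y+x)-G(y)$, the $i$-th term therefore equals
$$E\langle\Delta(U_i,x_i),\Delta(U_i',y_i)\rangle-E\langle\Delta(U_i,x_i),\Delta(U_i',y_i')\rangle .$$

Condition on $(U_i,U_i')$, and use (2.5) and (7.1)–(7.3). The second expectation is $O(\pi_{s-i}\pi_{t-i})$, because $x_i$ and $y_i'$ are independent. The first equals
$$E[\chi(x_i)\chi(y_i)]\,E\langle G'(U_i),G'(U_i')\rangle+O\big(E[\omega_1(x_i)\omega_2(y_i)+\omega_2(x_i)\omega_1(y_i)]\big).$$
Here $|E[\chi(x_i)\chi(y_i)]|\le C(\pi_{s-i}\pi_{t-i})^{1/2}$. By (7.1) and (7.3), the second factor differs by $O(\pi_{s-i}^{1/2}+\pi_{t-i}^{1/2})$ from $E\langle G'(U),G'(U')\rangle$, which is bounded and does not depend on $i$. Consequently
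$$|e(1)-e(0)|\le C\Big(\Big|\sum_{i\in J}E[\chi(x_i)\chi(y_i)]\Big|+R_{st}+R_{ts}\Big).$$
As $J$ increases to $\mathbb Z$, the left side tends to $|K_{st}|$. The necessary uniform integrability follows from (2.5) and $\kappa<\beta$. This proves (7.7), and (7.6) gives $\|K\|_{\rm F}\le Cd$.

**Step 4: martingales.** Suppose $\xi_i$ is adapted and $\|\xi_i\|\le\eta_i'+\eta_i''$, with adapted non-negative $\eta_i'$ and $\eta_i''$. Split $\xi_i$ in the ratio $\eta_i':\eta_i''$. The triangle inequality for one part and orthogonality for the other give, for finite sums,
$$E\Big\|\sum_i(\xi_i-E_{i-1}\xi_i)\Big\|\le2\sum_iE\eta_i'+\Big(\sum_iE(\eta_i'')^2\Big)^{1/2}.\tag{7.8}$$

The sum in the lemma equals $\sum_i(E_i-E_{i-1})\sum_tF(X_t)$, with convergence in mean square. Put $X_{t,i}=X_t-x_{t,i}$, which does not involve $\varepsilon_i$. The $i$-th term is then $\xi_i-E_{i-1}\xi_i$, where $\xi_i=\sum_tE_i[F(X_t)-F(X_{t,i})]$.

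Let $W_{t,i}=E_{i-1}w(X_{t,i})$. These variables are independent of $\varepsilon_i$, and $EW_{t,i}^2\le C$. Apply (7.2) at $X_{t,i}$, and then replace $E_{i-1}G(X_{t,i})$ by $E_{i-1}G(X_t)$. By (7.1) and (7.3) these two differ by at most $CW_{t,i}\pi_{t-i}^{1/2}$. We obtain $\xi_i=\xi_i^{(1)}+\xi_i^{(2)}+\xi_i^{(3)}$ with
$$\xi_i^{(1)}=EG(X_0)\sum_t\chi(x_{t,i}),\qquad\xi_i^{(2)}=\sum_t\chi(x_{t,i})E_{i-1}\bar G(X_t),$$
$$\|\xi_i^{(3)}\|\le C\sum_tW_{t,i}\big(\omega_2(x_{t,i})+\pi_{t-i}\big).$$
It remains to bound the right side of (7.8) by $Cd$ for each of the three parts.

For the first, $\|\xi_i^{(1)}\|\le CA_{n,i}(|\varepsilon_i|)$ and $\sum_iE\Lambda(A_{n,i}(|\varepsilon_i|)/d)\le Ev^\beta(\varepsilon_0)$. Split according to whether $A_{n,i}(|\varepsilon_i|)$ exceeds $d$, and use (2.1).

For the second, fix the value of $\varepsilon_i$ in the factors $\chi(x_{t,i})$ and use that $E_{i-1}$ is a contraction. This gives
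$$\sum_iE\|\xi_i^{(2)}\|^2\le\sum_{s,t}\bar\Gamma_{st}K_{st}\le\|\bar\Gamma\|_{\rm F}\|K\|_{\rm F}\le Cd^2 .$$

For the third, Minkowski's and Young's inequalities give $\sum_iE(\sum_tW_{t,i}\pi_{t-i})^2\le Cn$. By (7.4), the rest of the bound on $\|\xi_i^{(3)}\|$ is at most $C\sum_l2^{l\kappa/2}\tilde H_{i,l}$, where $\tilde H_{i,l}=\sum_tW_{t,i}\psi_l^2(x_{t,i})$. We have $E[\tilde H_{i,l}^2\mid\varepsilon_i]\le CH_{i,l}^2$. Thus (7.5) and (2.1) yield
$$\sum_iE[\tilde H_{i,l};H_{i,l}>d]\le Cd\,2^{-l\beta},\qquad\Big(\sum_iE[\tilde H_{i,l}^2;H_{i,l}\le d]\Big)^{1/2}\le Cd\,2^{-l\beta/2}.$$
Multiply by $2^{l\kappa/2}$ and sum over $l$, using Minkowski's inequality for the second series. Both series converge because $\kappa<\beta$. ∎

## 8. A lower bound

The rate $\rho_n$ is attained by Gaussian innovations perturbed by rare symmetric jumps. For $0<\delta\le1/4$ and $u>0$ put $\lambda=\delta v^{-\beta}(u)$. Let $\eta_i=uI_i\sigma_i$, where the $I_i$ are Bernoulli variables with mean $\lambda$, the $\sigma_i$ are symmetric signs, and all are independent. Then $E|\eta_i|^\beta\le\delta$. Set
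$$U_t=\sum_ia_{t-i}\eta_i,\qquad\phi_j=Ee^{\iota a_j\eta_0}=1-\lambda(1-\cos ua_j)\ge\tfrac12 .$$
From $1-\cos x\le2\chi^2(x)$ and (2.6) we get
$$\varphi=Ee^{\iota U_t}=\prod_j\phi_j\ge e^{-C\delta},\tag{8.1}$$
with $C$ independent of $\delta$ and $u$. Let $W_n(u)=\sum_t(e^{\iota U_t}-\varphi)$.

**Lemma 8.1.** *For each $\delta\in(0,1/4]$ there is $c_\delta>0$ such that $\sup_{u>0}E|W_n(u)|>c_\delta n\rho_n$ for all $n$.*

*Proof.* In this proof constants may depend on $\delta$.

**Step 1: Hoeffding decomposition.** Put $x_j=\chi(ua_j)$, $p_j=(1-\cos ua_j)/\phi_j$ and $q_j=\sin(ua_j)/\phi_j$. Then
$$0\le p_j\le4x_j^2,\qquad|q_j-x_j|\le Cx_j^2,\qquad q_j^2\le4p_j.\tag{8.2}$$
We have $e^{\iota U_t}=\varphi\prod_i(1+z_{t,i})$, with the centered variables
$$z_{t,i}=(\lambda-I_i)p_{t-i}+\iota I_i\sigma_iq_{t-i}.$$
Hence $W_n(u)/\varphi=\sum_{l\ge1}J_l$, where the terms $J_l=\sum_t\sum_{i_1<\dots<i_l}z_{t,i_1}\cdots z_{t,i_l}$ are orthogonal.

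Define real positive semidefinite $n\times n$ matrices by
$$K^i_{st}=E[z_{s,i}\bar z_{t,i}]=\lambda(1-\lambda)p_{s-i}p_{t-i}+\lambda q_{s-i}q_{t-i},$$
and put $K=\sum_iK^i$ and $\tilde K_{st}=\lambda\sum_iq_{s-i}q_{t-i}$. By (8.2), both $K_{st}$ and $\tilde K_{st}$ differ from $\lambda\Gamma_{s-t}(u)$ by at most
$$C\lambda\sum_i\big(|x_{s-i}|x_{t-i}^2+x_{s-i}^2|x_{t-i}|\big).$$
Lemma 7.1, applied with $\lambda$ times counting measure and $d=D_n$, gives
$$\|K-\lambda\mathbf\Gamma_n(u)\|_{\rm F}+\|\tilde K-\lambda\mathbf\Gamma_n(u)\|_{\rm F}\le CD_n .\tag{8.3}$$

By (2.6), $\sum_i|K^i_{st}|\le C$. Comparing the product below with $\exp(K_{st})$, we get
$$\begin{aligned}\sum_{l\ge2}E|J_l|^2&=\sum_{s,t}\Big(\prod_i(1+K^i_{st})-1-K_{st}\Big)\\&\le C\Big(\|K\|_{\rm F}^2+\sum_i\|K^i\|_{\rm F}^2\Big)\le C(n\rho_n)^2 .\end{aligned}\tag{8.4}$$
The last step uses (8.3) and $\sum_i\|K^i\|_{\rm F}^2\le\|K\|_{\rm F}^2$, which holds by positive semidefiniteness.

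**Step 2: isolating $J_1$ and $J_2$.** Let $W^*=\sup_uE|W_n(u)|$ and $J^*=\sup_u(E|J_1|+E|J_2|)$. Keep each pair $(I_i,\sigma_i)$ with probability $\tau$ and resample it otherwise, independently over $i$. Given the original variables, the resampled $W_n(u)/\varphi$ has conditional mean $\sum_l\tau^lJ_l$. By Jensen's inequality, (8.1) and (8.4),
$$E|\tau J_1+\tau^2J_2|\le CW^*+C\tau^3n\rho_n .$$
Using this for $\tau$ and $\tau/2$ and solving for $J_1$ and $J_2$, we find
$$J^*\le C\tau^{-2}W^*+C\tau n\rho_n,\qquad0<\tau\le1 .$$
Since $\rho_n$ is finite, the lemma follows by choosing $\tau$ small once we show $D_n+D_n'\le CJ^*$.

**Step 3: $D_n\le CJ^*$.** For every sequence $y$,
$$[y]_u\le\delta^{-1}EZ,\qquad Z=\Big(\sum_iI_iy_i^2\Big)^{1/2}.\tag{8.5}$$
To see this, normalize so that $EZ=1$. Then $E[Z\mid I_i=1]\le1+|y_i|$, and Jensen's inequality gives
$$1=\lambda\sum_{i:\,y_i\ne0}y_i^2\,E[Z^{-1}\mid I_i=1]\ge\lambda\sum_i\Lambda(|y_i|).$$
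By convexity $\sum_i\Lambda(\delta|y_i|)\le\delta/\lambda=v^\beta(u)$, which is (8.5).

Put $P_i=\sum_tp_{t-i}$ and $Q_i=\sum_tq_{t-i}$. Apply the Marcinkiewicz–Zygmund inequality to the real and imaginary parts of $J_1$. As $|\lambda-I_i|\ge\frac34I_i$, it gives
$$E\Big(\sum_iI_iP_i^2\Big)^{1/2}+E\Big(\sum_iI_iQ_i^2\Big)^{1/2}\le CJ^* .\tag{8.6}$$
Thus $[P]_u+[Q]_u\le CJ^*$, for every $u$. Because $[\cdot]_u\le[\cdot]_{u'}$ for $u'\le u$, it follows that
$$\Big[\Big(\sum_t(1-\cos u'a_{t-i})\Big)_i\Big]_u\le CJ^*,\qquad0<u'\le u .$$
Average over $u'\in(0,u)$ and use $1-(\sin x)/x\ge\chi^2(x)/7$. We obtain $[(\sum_tx_{t-i}^2)_i]_u\le CJ^*$. By (8.2), $A_{n,i}(u)\le|Q_i|+C\sum_tx_{t-i}^2$. Hence $D_n\le CJ^*$.

**Step 4: $D_n'\le CJ^*$.** Let $\mathbf q_i=(q_{t-i})_{t=1}^n$. Then
$$E[\operatorname{Re}J_2\mid(I_i)]-\operatorname{Re}J_2=\sum_{i<j}I_iI_j\sigma_i\sigma_j\langle\mathbf q_i,\mathbf q_j\rangle .$$
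A quadratic form $Y$ in independent symmetric signs satisfies $EY^4\le81(EY^2)^2$ (Bonami, 1970). By Hölder's inequality it then satisfies $(EY^2)^{1/2}\le9E|Y|$. Applying this conditionally on $(I_i)$ gives
$$E\Big(\sum_{i\ne j}I_iI_j\langle\mathbf q_i,\mathbf q_j\rangle^2\Big)^{1/2}\le CJ^* .$$
The diagonal terms can be included by (8.6), since $|\mathbf q_i|^2\le4P_i$. By Jensen's inequality,
$$\|\tilde K\|_{\rm F}\le E\Big\|\sum_iI_i\mathbf q_i\mathbf q_i^\top\Big\|_{\rm F}=E\Big(\sum_{i,j}I_iI_j\langle\mathbf q_i,\mathbf q_j\rangle^2\Big)^{1/2}\le CJ^* .$$
Now (8.3) and Step 3 give $\delta D_n'\le CJ^*$. ∎

**Proposition 8.1.** *For every bandwidth sequence, $\sup_{f\in\mathcal F}E\|\hat g-E\hat g\|_1\ge c\rho_n$ for large $n$. Moreover, Theorem 2.1(c) holds.*

*Proof.* Integrate $\hat g-E\hat g$ against $e^{\iota x}$. Since $\int e^{\iota bx}k(x)\,dx\to1$, we have for large $n$
$$\|\hat g-E\hat g\|_1\ge\frac1{2n}\Big|\sum_t(e^{\iota X_t}-Ee^{\iota X_t})\Big|.\tag{8.7}$$
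Take $\varepsilon_i=\zeta_i+\eta_i$, with independent standard normal $\zeta_i$ and $\delta=1/4$. The density of $\varepsilon_i$ is in $\mathcal F$ for every $u$. Given $(\eta_i)$, the sum in (8.7) has conditional mean $e^{-c_0/2}W_n(u)$. Lemma 8.1 gives the first claim.

For the second, put $\delta_l=4^{-l\beta}$, $l\ge1$. Choose increasing $n_l$ with $c_{\delta_l}\rho_{n_l}\ge l\tau_{n_l}$. Then choose $u_l$ so that $E|W_{n_l}(u_l)|\ge ln_l\tau_{n_l}$ when $\delta=\delta_l$. Let $\varepsilon_i=\zeta_i+\sum_l\eta_i^{(l)}$, where the jump sequences are independent and have parameters $(\delta_l,u_l)$. Since $\sum_l\delta_l^{1/\beta}<1$, the density of $\varepsilon_i$ is in $\mathcal F$.

Given the $l$-th jump sequence, the sum in (8.7) has conditional mean equal to a multiple of $W_n(u_l)$. By (8.1) the factor is at least $\exp(-c_0/2-C\sum_j\delta_j)$. So $E\|\hat g-E\hat g\|_1\ge cl\tau_{n_l}$ at $n=n_l$, for large $l$. ∎

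## 9. Behavior of $\rho_n$

We repeatedly use $A_{n,i}(u)\le2\sum_t|\chi(ua_{t-i})|$ and Young's inequality in the form
$$\Big\|\Big(\sum_tx_{t-i}\Big)_i\Big\|_p\le\min\big(n^{1/p}\|x\|_1,\;n\|x\|_p\big).\tag{9.1}$$
Put $\Phi(u)=\sum_s|\chi(ua_s)|$.

**Lemma 9.1.**

(a) *The numbers $\rho_n$ are finite, $\rho_n\ge cn^{-1/2}$, and $\rho_n\to0$.*

(b) *If $\Phi\le Cv^{\beta/p}$ for some $p\in[1,2]$, then $\rho_n=O(n^{1/p-1})$.*

(c) *For $0<u\le n^{1/\beta}$,*
$$D_n\ge c\,n^{1/2}v^{-\beta/2}(u)\sum_{s\le n/2}\chi^2(ua_s).$$
*For non-negative coefficients, $\chi^2$ may be replaced by $\chi$.*

*Proof.* (a) Since $\Gamma_0(1)\ge1$, we have $D_n'\ge2^{-\beta}n^{1/2}$. Let $e_j=(\sum_{s\ge j}|a_s|^\alpha)^{1/2}$, which tends to zero. By (2.2) and (9.1), $D_n\le2jn^{1/2}+2ne_j$ for every $j\ge0$. By the Cauchy–Schwarz inequality, $|\Gamma_j(u)|\le Cv^\beta(u)e_{|j|}$. Hence $D_n$ and $D_n'$ are finite and $o(n)$.

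(b) From (2.2) and (9.1) we get $D_n\le Cn^{1/p}$. Also $|\Gamma_j|\le\Phi$ and $\sum_j|\Gamma_j|\le\Phi^2$. With $q=\min(p,3/2)$,
$$\|\mathbf\Gamma_n\|_{\rm F}^2\le\min(n\Phi^3,n^2\Phi^2)\le n^{4-2q}\Phi^{2q}\le Cn^{2/p}v^{2\beta}.$$

(c) Call the sum $y$. At least $n/2$ of the $A_{n,i}(u)$ are $y$ or larger. So $\Lambda(y/D_n)\le2v^\beta(u)/n\le2^{\beta+1}$, and (2.1) gives the claim. ∎

*Proof of* (i)–(iii). We compare each condition with $\rho_n=O(n^{-1/2})$.

Suppose first that $\rho_n=O(n^{-1/2})$. Letting $n\to\infty$ in Lemma 9.1(c) gives $N(u)\le\Gamma_0(u)\le Cv^{\beta/2}(u)$. For non-negative coefficients it also gives $\Phi(1)<\infty$, and hence $\sum a_s<\infty$.

At $u_0=1/\max_s|a_s|$ we have $\Gamma_j(u_0)=u_0^2c_j$. So $\sum_{|j|<n}(n-|j|)c_j^2=O(n)$, which means $\sum c_j^2<\infty$. The numbers $y_i=u_0\sum_ta_{t-i}$ satisfy $|y_i|\le Cn^{1/2}$ and $[y]_{u_0}\le Cn^{1/2}$. By (2.1),
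$$u_0^2\sum_{s,t=1}^nc_{s-t}=\sum_iy_i^2=O(n).$$
This proves all necessity statements.

For sufficiency in (i), note that $N$ vanishes near zero, so $N(u)\le Cu^{\beta/2}$ for all $u$. Then $\Phi(u)=\int_0^1N(u/z)\,dz\le Cu^{\beta/2}$, and Lemma 9.1(b) applies with $p=2$. In (iii) it applies because $\Phi(u)\le Cu$.

For sufficiency in (ii), put $d_s=ua_s-\chi(ua_s)$. Since $\beta>2$,
$$\|d\|_1=\int_1^\infty N(u/z)\,dz\le Cu^{\beta/2}.$$
Moreover $\Gamma_0(u)\le Cv^{\beta/2}(u)$. This follows from $\Gamma_0(u)=\int_0^12zN(u/z)\,dz$ if $\beta<4$, and from (2.6) if $\beta\ge4$. By (9.1) and Young's inequality,
$$\|A_n(u)\|_2\le u\Big(\sum_{s,t=1}^nc_{s-t}\Big)^{1/2}+n^{1/2}\big(\|d\|_1+\Gamma_0(u)\big)\le Cn^{1/2}v^{\beta/2}(u),$$
$$\Big(\sum_j\Gamma_j^2(u)\Big)^{1/2}\le u^2\Big(\sum_jc_j^2\Big)^{1/2}+2u\|a\|_2\|d\|_1+\|d\|_1^2\le Cv^\beta(u).$$
With (2.2) these give $D_n+D_n'\le Cn^{1/2}$. ∎

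*Proof of Corollary 2.2.* Let $\theta>1$. Then $\Phi\le Cv^{1/\theta}$, and Lemma 9.1(b) with $p=\min(2,\beta\theta)$ gives the upper bound. Part (c) with $u=n^{1/\beta}$ gives $D_n\ge cn^{1/(\beta\theta)}$, and part (a) completes the lower bound.

Let $\theta\le1$. Put $L_n=\log n$ if $\theta=1$ and $L_n=1$ otherwise. Since $\beta\theta>1$, we have $\sum_{s\le n/2}\chi(ua_s)\ge cun^{1-\theta}L_n$ for large $n$, both for $u=1$ and for $u=n^{1/\beta}$. Lemma 9.1(c) gives $D_n\ge cn^{1+1/\alpha-\theta}L_n$.

For the upper bound, $\sum_ta_{t-i}$ is at most $Cn^{1-\theta}L_n$ for $|i|\le n$ and at most $Cn|i|^{-\theta}$ for $i<-n$. So (2.2) with $p=\alpha$ gives $D_n\le Cn^{1+1/\alpha-\theta}L_n$. For $|j|\le n$,
$$|\Gamma_j(u)|\le u^\alpha\sum_s(a_sa_{s+j})^{\alpha/2}\le Cu^\alpha(1+|j|)^{-\alpha z}L_n,$$
where $z=\theta-1/\alpha\in(0,1/2]$. Since $\alpha>1$, we have $\sum_{j=1}^nj^{-2\alpha z}\le Cn^{1-2z}$. Hence $D_n'\le Cn^{1-z}L_n$, which is the same order. ∎
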